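# Minimax rates and sharp constants for longitudinal profiles with unseparated subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the trajectories of $n$ subjects who share at most $K$ curves from a Sobolev ball of order $q$. The memberships and $K$ are unknown, the curves may be arbitrarily close, and the errors are independent with conditional variance at most $\sigma^2$. With an average of $T$ randomly placed measurements per subject, we attain the squared error rate $\{K/(nT)\}^{2q/(2q+1)}+T^{-1}\min\{\log K,T^{1/(2q+1)}\}$. For balanced data with $2\le K\le n$ and $T\to\infty$, this rate is minimax, and we find the leading constant in three regimes. When the first term dominates, as it does for fixed $n$, the minimax risk is that of an oracle who knows the memberships. When the second term dominates, $K\to\infty$ and $\log K=o(T^{1/(2q+1)})$, it is $2\sigma^2\log K/T$. For larger $K$ with $n/K\to\infty$, it is the value of an entropy-constrained Pinsker program, which gives a sharp threshold on $K$ beyond which subgrouping brings no first-order gain. The estimators use the Sobolev ball, $\sigma$ and the design density, and their cost is at least exponential in $n$.

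**Keywords and phrases:** Aggregation, finite variance, longitudinal data, minimax risk, Pinsker's theorem, subgroup analysis.

## 1. Introduction

Subjects in a longitudinal study often follow a limited number of patterns. Patients may share a course of disease, and genes may share an expression profile. A main reason to model such subgroups is that measurements from similar subjects can be pooled, so that each trajectory is estimated more accurately.

One approach is to penalize pairwise differences between subjects, as Ma and Huang [15] do for intercepts. Zhu and Qu [22] apply this idea to B-spline coefficients. Their main result, Theorem 3.2 in [22], assumes uncorrelated errors, a fixed number $n$ of subjects, and a lower bound on the distance between subgroup curves. With $m$ knots and at least $n_0$ measurements per subject, it bounds the empirical squared error by $O_p(m/n_0+m^{-2q})$ plus a shrinkage bias. Liu et al. [13] treat mixing errors, and add membership recovery and asymptotic normality. Vogt and Linton [19, 20] recover classes of regression curves from kernel estimates, and Duan and Wang [6] study clustered parametric models.

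However, the bound in [22] is at best $n_0^{-2q/(2q+1)}$, which is also obtained by smoothing each subject alone. Results that gain from pooling by first recovering the memberships need separated subgroups. The closest result without separation is due to Klopp, Lu, Tsybakov and Zhou [12]. For an $n\times p$ matrix with $K\ge2$ distinct rows in independent sub-Gaussian noise, they show that the minimax total squared error has order $\min\{Kp+n\log K,np\}$. This does not cover heavy tails or determine the constant. Exact constants are known for a single curve [17, 7]. Zhu and Lafferty [23] obtain them when the *estimator* takes a limited number of values, whereas subgroups restrict the number of values of the *unknown parameter*.

In this paper, we bound the loss of [22] with no condition on separation or subgroup sizes, and with $n$ and $K$ arbitrary. We first obtain the nonparametric counterpart of the rate in [12], for unbalanced random designs and independent errors with two moments. Our main result concerns balanced designs. It identifies the leading constant whenever the cost of estimating the curves dominates, and whenever the cost of not knowing the memberships dominates and $K\to\infty$. Our estimators differ from that of [22], and we assume independent rather than uncorrelated errors. We show that uncorrelatedness alone does not allow a better rate without separation.

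Section 2 describes the model. Section 3 presents the estimators and their risk, and Section 4 discusses what remains open. All proofs are in the appendix.

## 2. A subject-wise model with unseparated subgroups

We observe
$$y_{ij}=f_i(x_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,n_i. \tag{2.1}$$
Put $N=\sum_in_i$ and $T=N/n$. The data are *balanced* if every $n_i=T$. The times $x_{ij}$ are random and unsorted, with a continuous density $f_X$ on $[0,1]$ such that $0<c_1\le f_X\le c_2$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L_2(f_X)$. For an integer $q\ge1$ and $L>0$, define
$$\mathcal F=\Big\{f\in H^q[0,1]:\ \|f\|^2+\int_0^1\{f^{(q)}(x)\}^2dx\le L\Big\}.$$
Any finite set of $C^q$ curves lies in such a ball. Let $\mathcal M_K$ consist of the vectors $\mathbf f=(f_1,\dots,f_n)\in\mathcal F^n$ with at most $K$ distinct entries.

We consider the empirical loss of [22], for fitted values $\hat f_{ij}$, and the integrated loss, for fitted curves $\hat f_i$:
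$$\frac1N\sum_{i,j}\{\hat f_{ij}-f_i(x_{ij})\}^2\qquad\text{and}\qquad\frac1N\sum_in_i\|\hat f_i-f_i\|^2 .$$
Risk means expected loss, and all risk bounds in our theorems hold for both losses. The quantities $q,L,f_X$ and the variance bound $\sigma^2>0$ are fixed and known. Positive constants $C,c_0$ depend only on them and may change between occurrences.

We use three classical facts.

**(F1)** By the Sobolev embedding, there is $M$ such that $\|f\|_\infty\le M$ and $|f(x)-f(x')|\le M|x-x'|^{1/2}$ for all $f\in\mathcal F$.

**(F2)** For $0<\epsilon\le1$, $\mathcal F$ contains a sup-norm $\epsilon$-net of log-cardinality at most $C\epsilon^{-1/q}$ [2].

**(F3)** There are an orthonormal basis $(\phi_l)_{l\ge1}$ of $L_2(f_X)$ and numbers $1\le a_1\le a_2\le\cdots$ such that [3, 18]
$$\mathcal F=\Big\{\sum_l\theta_l\phi_l:\sum_la_l\theta_l^2\le L\Big\},\qquad a_l\sim c\,l^{2q},\qquad c=\pi^{2q}\Big(\int_0^1f_X^{1/(2q)}\Big)^{-2q}.$$

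## 3. Methodology and theory

### 3.1. A sequential weighting approach

Memberships cannot be recovered without separation, so we average over them. Take a finite family of candidates $\mathbf g^\alpha=(g_1^\alpha,\dots,g_n^\alpha)$ with prior probabilities $\pi_\alpha>0$. Suppose that $\|g_i^\alpha-g_i^{\alpha'}\|_\infty\le D$ for all $i,\alpha,\alpha'$, and put $V=\sigma^2+D^2$.

Starting from weights $w=\pi$, we visit a fixed set $\mathcal I$ of observations $(i,j)$ in lexicographic order. Before using observation $(i,j)$, define the prediction $u_{ij}(x)$ as the root $u\in[\min_\alpha g_i^\alpha(x),\max_\alpha g_i^\alpha(x)]$ of
$$\sum_\alpha w_\alpha\frac{g_i^\alpha(x)-u}{1+\{g_i^\alpha(x)-u\}^2/(3V)}=0. \tag{3.1}$$
The root exists by continuity. It is unique because $D^2\le V$ makes the left side strictly decreasing on that interval. Next put
$$h_\alpha=g_i^\alpha(x_{ij})-u_{ij}(x_{ij}),\qquad \xi_\alpha=\frac{h_\alpha\{y_{ij}-u_{ij}(x_{ij})\}}V,\qquad \ell_\alpha=\frac{\exp(\xi_\alpha-\xi_\alpha^2/6)}{1+h_\alpha^2/(3V)},$$
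and update
$$w_\alpha\leftarrow w_\alpha\ell_\alpha\Big/\sum_{\alpha'}w_{\alpha'}\ell_{\alpha'}. \tag{3.2}$$
This is a variant of the progressive mixture rule [21, 4, 11, 1]. The factor $\ell_\alpha$ is built on an inequality of Delyon [5], so that two moments suffice.

Our first estimator applies (3.1)–(3.2) to all observations, with $D=2M$. For $k=1,\dots,n$, let $\mathcal N_k$ be the net in (F2) with $\epsilon=(k/N)^{q/(2q+1)}$. The candidates of level $k$ are the elements of $\mathcal N_k^n$ with at most $k$ distinct entries. They share equally a prior mass proportional to $2^{-k}$. We set
$$\hat f_{ij}=u_{ij}(x_{ij}),\qquad \hat f_i=n_i^{-1}\sum_ju_{ij}. \tag{3.3}$$

To reach the best constant, we combine weighting with shrinkage. For $v>0$ and $H\in(0,\infty]$, define
$$\Psi(v,H)=\max\Big\{v\sum_l\frac{s_l}{1+s_l}:\ s_l\ge0,\quad v\sum_la_ls_l\le L,\quad\frac12\sum_l\log(1+s_l)\le H\Big\}. \tag{3.4}$$
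For $H=\infty$ this is the program of Pinsker [17]. Appendix A.2 shows that (3.4) has a finitely supported maximizer $s$, with multipliers $\mu>0$ and $\beta\in[0,1)$ satisfying
$$\beta(1+s_l)+\mu a_l(1+s_l)^2\ge1,\quad\text{with equality if }s_l>0, \tag{3.5}$$
$$v\sum_la_ls_l=L,\qquad \beta\sum_l\log(1+s_l)=2\beta H. \tag{3.6}$$
When $H=\infty$, we have $\beta=0$ and the second equation is omitted.

The second estimator is for balanced data. It splits the measurements of each subject, by index, into blocks 0, 1 and 2 of sizes $T_0,T_1,T_2$. Section 3.3 gives these sizes and removes the dependence on $K$.

**Algorithm 1** (for a given $K$, with $\delta=1/\log T$).

1. *Pilot.* Divide $[0,1]$ into $\lceil(4M/\delta)^2\rceil$ equal cells. Clip the responses of subject $i$ in block 0 at $\pm4(\sigma^2+M^2)/\delta$ and average them within cells, using zero on empty cells. Clip the result to $[-M,M]$ and call it $\tilde f_i$. For an index set $J$ outside block 0, put
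$$Z_{il}[J]=\langle\tilde f_i,\phi_l\rangle+\frac1{|J|}\sum_{j\in J}\{y_{ij}-\tilde f_i(x_{ij})\}\phi_l(x_{ij}).$$

2. *Candidates.* Consider each partition $\mathcal G$ of the subjects into at most $K$ classes. Suppose the class of $i$ has $m$ members. Let $\bar Z_l$ be the class average of the statistics $Z_{i'l}[\text{block }1]$, and let $s'$ be the maximizer for $\Psi(\sigma^2/(mT_1),\infty)$. Define $g_i^{\mathcal G}$ by clipping $\sum_ls_l'(1+s_l')^{-1}\bar Z_l\phi_l$ pointwise to $[\tilde f_i-\delta,\tilde f_i+\delta]$.

3. *Weighting.* Apply (3.1)–(3.2) to block 2, with these candidates, the uniform prior and $D=2\delta$. Number the measurements in this block by $t=1,\dots,T_2$, and denote the predictions by $u_{it}$.

4. *Correction.* Let $s,\mu,\beta$ correspond to $\Psi(\sigma^2/T_2,\log K)$. For $\tau\in[0,1)$ and $t=\lfloor\tau T_2\rfloor+1$, put $U_{il}(\tau)=\langle u_{it},\phi_l\rangle$ and $Z_{il}(\tau)=Z_{il}[\{t,\dots,T_2\}]$. Return $\hat f_i=\sum_l\hat\theta_{il}\phi_l$, where
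$$\hat\theta_{il}=\{1-\beta(1+s_l)\}\frac{s_lZ_{il}(0)}{1+s_l}+\int_0^1\frac{\beta(1+s_l)^2}{(1+s_l\tau)^2}\cdot\frac{(1+s_l\tau)U_{il}(\tau)+s_l(1-\tau)Z_{il}(\tau)}{1+s_l}\,d\tau. \tag{3.7}$$

The output is $\beta T_2^{-1}\sum_tu_{it}$ plus a finite combination of the $\phi_l$. Step 4 combines each prediction with the measurements that it has not used. It is motivated by two facts about Gaussian channels, the information–estimation identity [8] and the single-crossing property [9], although our proof needs neither.

### 3.2. Asymptotic properties

We impose the following conditions.

**(C1)** Each $x_{ij}$ has the density $f_X$ of Section 2.

**(C2)** The pairs $(x_{ij},\varepsilon_{ij})$ are independent, with $E(\varepsilon_{ij}\mid x_{ij})=0$ and $E(\varepsilon_{ij}^2\mid x_{ij})\le\sigma^2$.

**(C3)** $\mathbf f\in\mathcal M_K$ for some $K\le n$.

The errors may be heteroscedastic and need not be identically distributed. We begin with an oracle inequality for the weighting rule.

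**Lemma 3.1.** *Assume (C1)–(C3). Suppose that the candidates are uniformly bounded and depend only on observations outside $\mathcal I$. Then, for every $\alpha$,*
$$\sum_{(i,j)\in\mathcal I}E\big\|\min(|u_{ij}-f_i|,D)\big\|^2\le\sum_{(i,j)\in\mathcal I}E\|g_i^\alpha-f_i\|^2+2(\sigma^2+D^2)\log\frac1{\pi_\alpha}.$$

**Theorem 3.1.** *Under (C1)–(C3), for all $1\le K\le n$ and all $n_i\ge1$, the estimator (3.3) has risk at most*
$$C\left[\Big(\frac KN\Big)^{2q/(2q+1)}+\frac{\min\{\log K,\ T^{1/(2q+1)}\}}T\right]. \tag{3.8}$$

The bound depends on the average number of measurements $T$, rather than the minimum $n_0$. Its order never exceeds $n_0^{-2q/(2q+1)}$, and is strictly smaller if $n/K\to\infty$ and $\log K=o(T^{1/(2q+1)})$. Both results are proved in Appendix A.1.

To describe the constants, put
$$d(v)=\Big\{\frac{(q+1)(2q+1)L}{q\,c\,v}\Big\}^{1/(2q+1)}.$$

**Lemma 3.2.** *For $\lambda\ge1$, both $\Psi(\lambda v,H)$ and $\Psi(v,\lambda H)$ are at most $\lambda\Psi(v,H)$. Moreover, as $v\to0$ with $H=H(v)\ge\log2$:*

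*(a) $\Psi(v,\infty)\sim\frac q{q+1}\,v\,d(v)$.*

*(b) $\Psi(v,H)\le2vH$ and $\Psi(v,H)\asymp v\min\{H,d(v)\}$. If $H=o(d(v))$, then $\Psi(v,H)\sim2vH$.*

*(c) $\Psi(v,H)\sim\Psi(v,\infty)$ if and only if $\liminf H/d(v)\ge q/2$.*

Part (a) is Pinsker's formula. The proof is in Appendix A.2.

Let $m_1,\dots,m_K$ be integers that sum to $n$ and differ by at most one. Define
$$R_0=\Psi(\sigma^2/T,\infty),\qquad A=\Psi(\sigma^2/T,\log K),\qquad B=\frac{R_0}n\sum_{k=1}^Km_k^{1/(2q+1)}.$$
To first order, $R_0$ is the Pinsker risk of one subject, and $B$ is the Pinsker risk when the subgroups are known and have sizes $m_k$. If $K$ divides $n$, then $B=(K/n)^{2q/(2q+1)}R_0$. The quantity $A$ measures the cost of the unknown memberships. Let $R^*$ be the minimax risk over $\mathbf f\in\mathcal M_K$ and all error laws satisfying (C2).

**Theorem 3.2.** *Assume (C1)–(C3) with balanced data, and let $T\to\infty$. The following hold uniformly over $2\le K\le n$.*

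*(a) The estimator of Section 3.3, which does not use $K$, has maximum risk at most*
$$\{1+o(1)\}\min\big\{(\sqrt A+\sqrt B)^2,\ R_0\big\}.$$

*(b) $R^*\ge\{1-o(1)\}B$, and $R^*\ge c_0A$ for large $T$. If also $K\to\infty$, then*
$$R^*\ge\{1-o(1)\}\max(A,B).$$
*These lower bounds hold even if the errors are known to be $N(0,\sigma^2)$ and independent of the design.*

The bounds agree to first order when $A/B\to0$, and when $B/A\to0$ and $K\to\infty$. The next result makes these cases explicit.

**Corollary 3.1 (Sharp constants).** *In the setting of Theorem 3.2, $R^*$ has the order (3.8). Put $d=d(\sigma^2/T)$ and $\gamma=(n/K)^{2q}(\log K)^{2q+1}/T$.*

*(i) If $\gamma\to0$, then $R^*\sim B$.*

*(ii) If $\gamma\to\infty$, $K\to\infty$ and $\log K=o(d)$, then $R^*\sim2\sigma^2\log K/T$.*

*(iii) If $n/K\to\infty$ and $\liminf(\log K)/d>0$, then $R^*\sim A$.*

*(iv) If $n/K\to\infty$, then $R^*\sim R_0$ if and only if $\liminf(\log K)/d\ge q/2$.*

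Part (i) includes fixed $n$, the regime of [22]. There, not knowing the memberships costs nothing to first order in the maximum risk, however close the curves are. In part (ii), the leading term does not depend on $q$, $L$ or $f_X$. Part (iv) locates the point where subgrouping stops helping. This value of $\log K$ is $q+1$ times the one obtained by equating $2\sigma^2\log K/T$ with $R_0$. The proofs are in Appendices A.3 and A.4.

Finally, we show why (C2) requires more than uncorrelated errors.

**Proposition 3.1.** *Consider balanced data with independent design points satisfying (C1). Let $T\to\infty$, with $n$ even and $\log n=o(T^{2q/(2q+1)})$. Replace (C2) by the condition that, given the whole design, the error vector has mean zero and covariance $\sigma^2I$. Then the minimax risk is at least $c_0T^{-2q/(2q+1)}$ for large $T$, even over those $\mathbf f\in\mathcal M_2$ with two subgroups of equal size.*

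Thus the rate in [22] cannot be improved for merely uncorrelated errors unless separation or some other restriction is used. The proof is in Appendix A.5.

### 3.3. Implementation

Reserve a final block of $T_3=\lceil T/\log T\rceil$ measurements per subject. Put $T_0=\lceil\sqrt T\rceil$ and $T'=T-T_0-T_3-2$. For each $K=2,\dots,n$, run Algorithm 1 with
$$T_1=\Big\lceil\frac{T'\sqrt B}{\sqrt A+\sqrt B}\Big\rceil,\qquad T_2=\Big\lceil\frac{T'\sqrt A}{\sqrt A+\sqrt B}\Big\rceil. \tag{3.9}$$
Also compute a subject-wise fit, namely the candidate of Step 2 for the partition into singletons, with $T_1=T'$. Clip these $n$ fits to $[-M,M]$. Use them as candidates in (3.1)–(3.2) on the final block, with the uniform prior and $D=2M$. The fitted curve of subject $i$ is the average of its $T_3$ predictions.

For the empirical loss, delete the $j$th measurement of every subject, compute the fitted curves from the remaining data, and set $\hat f_{ij}=\hat f_i(x_{ij})$.

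## 4. Discussion

We have determined how much unknown subgroups can reduce the worst-case error of trajectory estimation. For balanced data with independent errors and large $T$, the order is known for all $2\le K\le n$, and the constant is known in the regimes of Corollary 3.1. In those regimes, Gaussian errors are least favorable among errors with the same variance bound.

The constant remains open in two cases. When $A\asymp B$ and $K\to\infty$, our bounds can differ by a factor of up to four. When $K$ is bounded and $B=O(A)$, we obtain only the order.

The estimators enumerate partitions, so they are benchmarks rather than computational competitors to the algorithm of [22]. We do not know whether the same risks can be attained in polynomial time. Adaptation to $q$, $L$, $\sigma$ and $f_X$ is also left open.

## Appendix A: Proofs

### A.1. Proofs of Lemma 3.1 and Theorem 3.1

*Proof of Lemma 3.1.* Delyon's inequality states that $\exp(z-z^2/6)\le1+z+z^2/3$ for all real $z$. To verify it, note that $\log(1+z+z^2/3)-z+z^2/6$ vanishes at zero and has derivative $z^3/\{9(1+z+z^2/3)\}$.

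Consider observation $(i,j)$. Let $E'$ denote expectation given $x_{ij}$, the observations already visited, and those outside $\mathcal I$. Put $\Delta=f_i(x_{ij})-u_{ij}(x_{ij})$ and $e=(\Delta^2-D^2)_+$. Since $h_\alpha^2\le V$,
$$E'\xi_\alpha=\frac{h_\alpha\Delta}V,\qquad E'\xi_\alpha^2\le\frac{h_\alpha^2(V+e)}{V^2}\le\frac{h_\alpha^2+e}V.$$
By Delyon's inequality and (3.1),
$$E'\sum_\alpha w_\alpha\ell_\alpha\le\sum_\alpha w_\alpha\frac{1+h_\alpha\Delta/V+(h_\alpha^2+e)/(3V)}{1+h_\alpha^2/(3V)}\le1+\frac e{3V}.$$
Also,
$$E'\log\ell_\alpha\ge\frac{h_\alpha\Delta}V-\frac{h_\alpha^2+e}{6V}-\frac{h_\alpha^2}{3V}.$$
By Jensen's inequality, the conditional expected increase of $\log w_\alpha$ in (3.2) is therefore at least
$$\frac{2h_\alpha\Delta-h_\alpha^2-e}{2V}=\frac{\min(\Delta^2,D^2)-\{g_i^\alpha(x_{ij})-f_i(x_{ij})\}^2}{2V}.$$
The total increase of $\log w_\alpha$ is at most $\log(1/\pi_\alpha)$. Sum over $\mathcal I$ and take expectations. The functions $u_{ij}$ and $g_i^\alpha$ are independent of $x_{ij}$, so the expectations are the stated squared norms. □

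*Proof of Theorem 3.1.* Here $|u_{ij}-f_i|\le2M=D$, so the minimum in Lemma 3.1 can be dropped. Put $\epsilon=(K/N)^{q/(2q+1)}$. Some candidate of level $K$ is within $\epsilon$ of $\mathbf f$ in sup norm, and its prior mass is at least $2^{-K}K^{-n}|\mathcal N_K|^{-K}$. Hence
$$\frac1N\sum_{i,j}E\|u_{ij}-f_i\|^2\le\epsilon^2+\frac CN\big(K\epsilon^{-1/q}+n\log K\big)\le C\Big(\frac KN\Big)^{2q/(2q+1)}+\frac{C\log K}T.$$
Level $n$ has only $|\mathcal N_n|^n$ candidates, so the same argument also gives the bound $CT^{-2q/(2q+1)}$. The left side equals the empirical risk, and bounds the integrated risk by convexity. □

### A.2. Proofs of (3.5)–(3.6) and Lemma 3.2

*Proof of (3.5)–(3.6).* Since $a_l\to\infty$, the feasible set of (3.4) is compact in $\ell_1$. The objective is continuous, so a maximizer $s\ne0$ exists.

In the variables $t_l=\log(1+s_l)$, the objective is concave, and the constraints are convex and hold strictly at zero. By the multiplier theorem for convex programs [14, Section 8.3], there are $\mu,\beta\ge0$ satisfying complementary slackness such that $s$ maximizes
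$$\sum_l\Big\{\frac{s_l}{1+s_l}-\mu a_ls_l-\beta\log(1+s_l)\Big\}$$
over nonnegative sequences with $\sum_la_ls_l<\infty$. Varying one coordinate gives (3.5). Some $s_l$ is positive, so $\beta<1$. Since $s_l\to0$, (3.5) then forces $\mu>0$. Finally, $s_l>0$ implies $\mu a_l<1$, so the support is finite, and complementary slackness gives (3.6). □

*Proof of Lemma 3.2.* Increasing $v$ shrinks the feasible set, which gives the first scaling inequality. Write $r_l=s_l/(1+s_l)$. Both $s_l$ and $\log(1+s_l)$ are convex functions of $r_l$ that vanish at zero. Therefore,
$$\text{dividing }r_l\text{ by }\lambda\ge1\text{ divides }s_l\text{ and }\log(1+s_l)\text{ by at least }\lambda. \tag{A.1}$$
This gives the second scaling inequality.

(a) For $H=\infty$, (3.5) gives the maximizer $1+s_l^*=\max\{1,(\mu a_l)^{-1/2}\}$. Put $d'=(\mu c)^{-1/(2q)}$. By (3.6), $d'\to\infty$ as $v\to0$. By (F3) and Riemann sums,
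$$L\sim vc\,d'^{\,2q+1}\int_0^1(x^q-x^{2q})\,dx,\qquad\Psi(v,\infty)\sim vd'\int_0^1(1-x^q)\,dx.$$
Thus $d'\sim d(v)$, and (a) follows. In the same way, with $t_l^*=\log(1+s_l^*)$,
$$H^*:=\frac12\sum_lt_l^*\sim\frac{d(v)}2\int_0^1(-q\log x)\,dx=\frac{q\,d(v)}2.$$

(b) The upper bounds follow from (a) and $r_l\le\log(1+s_l)$. For fixed $\epsilon\in(0,1]$, take $s_l=\epsilon$ for $l\le2H/\epsilon$ and $s_l=0$ otherwise. This is feasible when $H/d(v)$ is below a positive constant depending on $\epsilon$. Its value is at least $v(2H-\epsilon)/(1+\epsilon)$. Taking $\epsilon=1$ and using monotonicity in $H$ gives the order. Letting $\epsilon\to0$ after $v\to0$ gives the equivalence.

(c) Scaling gives $\Psi(v,H)\ge\min(1,H/H^*)\Psi(v,\infty)$, which proves sufficiency.

For necessity, suppose that $H\le(1-2\eta)H^*$ along a subsequence, with $\eta>0$. Choose $\eta'>0$ so that $\sum_{l\le\eta'd(v)}t_l^*\le2\eta H^*$ for small $v$. Put $I=\{l>\eta'd(v):s_l^*>0\}$. Every $s$ feasible for $\Psi(v,H)$ satisfies $\sum_{l\in I}(t_l^*-t_l)\ge2\eta H^*$.

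With $\mu$ as in (a), the function $\chi_l(z)=z/(1+z)-\mu a_lz$ is maximized over $z\ge0$ at $s_l^*$. For $l\in I$,
$$\chi_l(s_l^*)-\chi_l(s_l)=2\sqrt{\mu a_l}\,\{\cosh(t_l-t_l^*)-1\}\ge c_0\eta'^{\,q}(t_l-t_l^*)^2.$$
Since $\sum_la_ls_l\le\sum_la_ls_l^*$, the Cauchy–Schwarz inequality yields
$$\Psi(v,\infty)-v\sum_lr_l\ge v\sum_{l\in I}\{\chi_l(s_l^*)-\chi_l(s_l)\}\ge\frac{c_0v\,\eta'^{\,q}(2\eta H^*)^2}{|I|}.$$
As $|I|=O(d(v))$, the right side is at least a fixed positive fraction of $\Psi(v,\infty)$. □

### A.3. Proof of Theorem 3.2(a)

We follow the steps of Algorithm 1, run with the $K$ of (C3). Write $\theta_{il}=\langle f_i,\phi_l\rangle$. All bounds are uniform in $n$, $K$, $\mathbf f$ and the error laws.

*The pilot.* By (F1), $f_i$ varies by at most $\delta/4$ on a cell. Clipping at level $b$ changes the conditional mean of a response by at most $(\sigma^2+M^2)/b$, which here is $\delta/4$. By Chernoff's inequality, every cell contains at least $c_0\delta^2T_0$ points of subject $i$, except with probability $C\delta^{-2}e^{-c_0\delta^2T_0}$. Given such a design, Hoeffding's inequality shows that a cell average deviates from its mean by more than $\delta/2$ with probability at most $2e^{-c_0\delta^6T_0}$. Hence, for large $T$,
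$$P(\|\tilde f_i-f_i\|_\infty>\delta)\le T^{-2}. \tag{A.2}$$
We use (A.2) for one subject at a time, so no restriction on $n$ arises.

Put $\kappa=1+4(\delta^2+M^2T^{-2})/\sigma^2$, which tends to one. Given all observations other than those of subject $i$ in $J$, the statistic $Z_{il}[J]$ has mean $\theta_{il}$ and variance at most $(\sigma^2+\|\tilde f_i-f_i\|_\infty^2)/|J|$. Thus
$$E(Z_{il}[J]-\theta_{il})^2\le\kappa\sigma^2/|J|. \tag{A.3}$$

*The candidates.* Let $\mathcal G$ be the true partition, and let the class of $i$ have $m$ members. Put $v'=\sigma^2/(mT_1)$, and let $\mu'$ be the multiplier for $s'$. Subjects are independent, so $\bar Z_l$ has mean $\theta_{il}$ and variance at most $\kappa v'$. By (3.5)–(3.6), the expected squared error before clipping is at most
$$\sum_l\frac{\theta_{il}^2+\kappa v's_l'^2}{(1+s_l')^2}\le\mu'L+\kappa v'\sum_l\mu'a_ls_l'^2\le\kappa v'\sum_l\mu'a_ls_l'(1+s_l')=\kappa\Psi(v',\infty).$$
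By Lemma 3.2, uniformly in $m\ge1$,
$$\Psi(v',\infty)\le\frac T{T_1}\Psi\Big(\frac{\sigma^2}{mT},\infty\Big)=\{1+o(1)\}\frac T{T_1}\,m^{-2q/(2q+1)}R_0.$$
Clipping can increase the error only on the event in (A.2), where the clipped error is at most $2M+\delta$. By concavity, the sum of $m^{1/(2q+1)}$ over at most $K$ classes is largest for the sizes $m_1,\dots,m_K$. Therefore
$$\frac1n\sum_iE\|g_i^{\mathcal G}-f_i\|^2\le\{1+o(1)\}\frac T{T_1}B+CT^{-2}.$$

*The weighting.* Put $v=\sigma^2/T_2$ and $e_i=T_2^{-1}\sum_tE\|u_{it}-f_i\|^2$. Each $u_{it}$ is within $\delta$ of $\tilde f_i$. Hence $|u_{it}-f_i|$ is at most $D$ outside the event in (A.2), and at most $2M+\delta$ always. There are at most $K^n$ candidates, and $V\le\kappa\sigma^2$. Lemma 3.1 gives
$$\frac1n\sum_ie_i\le\{1+o(1)\}\frac T{T_1}B+2\kappa v\log K+CT^{-2}. \tag{A.4}$$

*The correction.* By (3.5) and $\beta<1$,
$$0\le1-\beta(1+s_l)\le\mu a_l(1+s_l)^2.$$
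Also $\int_0^1\beta(1+s_l)^2(1+s_l\tau)^{-2}d\tau=\beta(1+s_l)$. Thus (3.7) is a convex combination.

The variable $U_{il}(\tau)$ does not use the observations averaged in $Z_{il}(\tau)$, so their errors are orthogonal. At least $(1-\tau)T_2$ observations are averaged, so (A.3) bounds the variance of $Z_{il}(\tau)$ by $\kappa v/(1-\tau)$. Jensen's inequality now gives
$$E(\hat\theta_{il}-\theta_{il})^2\le\mu a_l(\theta_{il}^2+\kappa vs_l^2)+\beta\int_0^1E\{U_{il}(\tau)-\theta_{il}\}^2d\tau+\beta\kappa v\int_0^1\frac{s_l^2(1-\tau)}{(1+s_l\tau)^2}d\tau.$$
The last integral equals $s_l-\log(1+s_l)$. Sum over $l$, using $\sum_la_l\theta_{il}^2\le L\le\kappa v\sum_la_ls_l$:
$$\begin{aligned}E\|\hat f_i-f_i\|^2&\le\beta e_i+\kappa v\sum_l\{\mu a_ls_l(1+s_l)+\beta s_l-\beta\log(1+s_l)\}\\&=\beta(e_i-2\kappa v\log K)+\kappa\Psi(v,\log K).\end{aligned}$$
The equality uses (3.5) multiplied by $s_l/(1+s_l)$, and (3.6).

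On averaging over $i$, the term $2\kappa v\log K$ cancels against (A.4). Moreover, Lemma 3.2 gives $\Psi(v,\log K)\le(T/T_2)A$ and $T^{-2}=o(A)$. By (3.9), Algorithm 1 has integrated risk at most
$$\{1+o(1)\}\Big(\frac T{T_2}A+\frac T{T_1}B\Big)\le\{1+o(1)\}(\sqrt A+\sqrt B)^2.$$

*Adaptation and empirical loss.* The calculation for the candidates, with $m=1$ and $T_1=T'$, bounds the risk of the subject-wise fit by $\{1+o(1)\}R_0$. Clipping to $[-M,M]$ increases no error. By Lemma 3.1 and convexity, the final estimator has risk at most that of the best of the $n$ fits, plus
$$\frac{C\log n}{nT_3}\le\frac{C\log^2N}N.$$
This is $o(B)$, since $B\asymp(K/N)^{2q/(2q+1)}$. As $B\le R_0$, part (a) follows for the integrated loss.

Each fitted value in Section 3.3 evaluates a fitted curve at an independent design point. The empirical risk is therefore an average of integrated risks based on $T-1$ measurements. By Lemma 3.2, replacing $T$ by $T-1$ multiplies each of $A$, $B$ and $R_0$ by at most $T/(T-1)$. □

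### A.4. Proofs of Theorem 3.2(b) and Corollary 3.1

Let the errors be $N(0,\sigma^2)$, independent of the design. Fix $\epsilon\in(0,1/2)$ and put $\mathcal F_\epsilon=\{f\in\mathcal F:\|f\|_\infty\le\epsilon\}$. We first construct a Gaussian prior for one curve, following Pinsker [17].

Given a prior $\Pi$, draw $f\sim\Pi$, and then a sample $\mathcal D$ of $J$ observations from (2.1) with curve $f$. Draw $f'$ from the posterior, independently of $f$ given $\mathcal D$. Let $\Lambda(g)=p(\mathcal D\mid g)/p(\mathcal D)$ be the ratio of the likelihood at $g$ to the marginal density. Note that $(\mathcal D,f')$ has the same law as $(\mathcal D,f)$.

**Lemma A.1.** *Let $v=\sigma^2/J$ and $\min(J,H)\to\infty$, where $H=\infty$ is allowed. There are priors $\Pi$ such that:*

*(i) $P(f\in\mathcal F_\epsilon)\to1$;*

*(ii) $\frac12E(\|f-f'\|^21_\Omega)\ge\{1-\epsilon-o(1)\}\Psi(v,H)$ for any events $\Omega$ with $P(\Omega)\to1$;*

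*(iii) if $H$ is finite, then $e^{-H}\Lambda(f)\to0$ in probability.*

*Proof.* Let $s^\circ$ be the maximizer for $\Psi=\Psi(v,H)$, and put $\rho=\Psi/v$. By Lemma 3.2, $\rho\to\infty$, $\rho\le2H$ and $\Psi\to0$.

At most $L\sqrt\rho$ indices have $va_ls_l^\circ>\rho^{-1/2}$. Set $r_l=0$ for these, and $r_l=(1-\epsilon)s_l^\circ/(1+s_l^\circ)$ for the others. Put $s_l=r_l/(1-r_l)$. Then
$$(1-\epsilon)\rho-L\sqrt\rho\le\sum_lr_l\le\rho,\qquad\sum_ls_l\le\rho/\epsilon,$$
and, by (A.1),
$$v\sum_la_ls_l\le(1-\epsilon)L,\qquad\frac12\sum_l\log(1+s_l)\le(1-\epsilon)H.$$
Under $\Pi$, let $f=\sum_l\theta_l\phi_l$ with independent $\theta_l\sim N(0,vs_l)$.

(i) The sum $\sum_la_l\theta_l^2$ has mean at most $(1-\epsilon)L$ and variance $2\sum_l(va_ls_l)^2\le2L\rho^{-1/2}$. Hence $P(f\in\mathcal F)\to1$. Also $E\|f\|^2\le\Psi/\epsilon\to0$. By (F1), every member of $\mathcal F$ with sufficiently small norm lies in $\mathcal F_\epsilon$.

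(ii) Restrict $l$ to the finite support of $s$. Let $S=\operatorname{diag}(s_l)$ and $G_{ll'}=J^{-1}\sum_j\phi_l(x_j)\phi_{l'}(x_j)$, so that $EG=I$. Given $\mathcal D$, the coefficient vector of $(f-f')/\sqrt2$ is centered normal with covariance $\Sigma=v(S^{-1}+G)^{-1}$. Put $W=\|f-f'\|^2/2$. The trace of the inverse is convex on positive definite matrices, and $\Sigma\preceq vS$. Thus
$$EW=E\operatorname{tr}\Sigma\ge v\sum_lr_l,\qquad EW^2\le3E(\operatorname{tr}\Sigma)^2\le3(\Psi/\epsilon)^2.$$
The Cauchy–Schwarz inequality gives $E(W1_{\Omega^c})=o(\Psi)$, which proves (ii).

(iii) Condition on the design, and let $\lambda_k$ be the eigenvalues of $S^{1/2}GS^{1/2}$. A singular value decomposition shows that $\log\Lambda(f)$ is distributed as
$$\frac12\sum_k\Big\{\log(1+\lambda_k)+\frac{(\sqrt{\lambda_k}\,\zeta_k+\zeta_k')^2}{1+\lambda_k}-\zeta_k'^2\Big\},$$
with independent standard normal $\zeta_k,\zeta_k'$. Its conditional variance is $\sum_k\lambda_k/(1+\lambda_k)\le\operatorname{tr}(SG)$, whose expectation is at most $2H/\epsilon$. By Hadamard's inequality and concavity, its conditional mean satisfies
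$$\frac12\log\det(I+S^{1/2}GS^{1/2})\le\frac12\sum_l\log(1+s_lG_{ll})\le(1-\epsilon)H+\frac12\sum_lr_l(G_{ll}-1).$$

The last sum is a centered average of $J$ independent copies of $F(x)=\sum_lr_l\phi_l^2(x)$. Since $\sqrt{L/a_l}\,\phi_l\in\mathcal F$, we have $\phi_l^2\le M^2a_l/L$. Thus $0\le F\le M^2/v$ and $EF\le2H$. The average therefore has variance at most $2HM^2/(vJ)=2HM^2/\sigma^2$. It follows that $\log\Lambda(f)\le(1-\epsilon)H+O_p(\sqrt H)$. □

*Proof of Theorem 3.2(b).* It suffices to argue along an arbitrary sequence $(n,K,T)$. We bound integrated Bayes risks for priors on $\mathcal M_K\cap\mathcal F_\epsilon^n$. We use the following form of the variance identity: if a measure $w$ on $L_2(f_X)$ has finite second moment and mass at most $Z>0$, then
$$\inf_g\int\|g-h\|^2\,dw(h)\ge\frac1{2Z}\iint\|h-h'\|^2\,dw(h)\,dw(h'). \tag{A.5}$$

*The bound $B$.* Fix a partition with class sizes $m_k$. Draw the class curves independently from the priors of Lemma A.1, with $J=m_kT$ and $H=\infty$. Replace by zero any curve outside $\mathcal F_\epsilon$. The Bayes estimator for a class uses only the data of that class.

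Discard the loss incurred when the curve was replaced, and apply (A.5) with $Z=1$ to the Gaussian posterior restricted to $\mathcal F_\epsilon$. The Bayes risk of a subject in class $k$ is then at least
$$\tfrac12E\big(\|f-f'\|^21\{f,f'\in\mathcal F_\epsilon\}\big)\ge\{1-\epsilon-o(1)\}\,m_k^{-2q/(2q+1)}R_0.$$
Averaging over subjects gives $\{1-\epsilon-o(1)\}B$.

*The bound $A$ when $K\to\infty$.* We use a random codebook. The idea that a codebook whose size exceeds the information in the data behaves like its generating distribution comes from [10]; see [16] for its effect on mean squared error.

Draw $h_1,\dots,h_K$ independently from the prior of Lemma A.1, with $J=T$ and $H=\log K$. Give the subjects independent uniform labels $z_i$, and put $f_i=h_{z_i}1\{h_{z_i}\in\mathcal F_\epsilon\}$. Revealing $h_1,\dots,h_K$ can only decrease the Bayes risk. Once they are revealed, only the data $\mathcal D$ of subject $i$ are informative about $f_i$.

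Let $Q$ be the law under which $\mathcal D$ has the marginal density $p(\mathcal D)$ and is independent of the $h_k$. Put $w_k=\Lambda(h_k)1\{h_k\in\mathcal F_\epsilon\}$. By (A.5) and symmetry, the Bayes risk of subject $i$ is at least
$$\frac1KE_Q\inf_g\sum_kw_k\|g-h_k\|^2\ge\frac{K-1}2E_Q\frac{w_1w_2\|h_1-h_2\|^2}{\sum_k\Lambda(h_k)}.$$
Given $(\mathcal D,h_1,h_2)$, each $\Lambda(h_k)$ with $k\ge3$ has $Q$-mean one. By Jensen's inequality, we may replace the denominator by $K-2+\Lambda(h_1)+\Lambda(h_2)$. Under the probability measure $\Lambda(h_1)\Lambda(h_2)\,dQ$, the triple $(\mathcal D,h_1,h_2)$ has the law of $(\mathcal D,f,f')$. The Bayes risk is thus at least
$$\frac12E\Big[\|f-f'\|^2\,1\{f,f'\in\mathcal F_\epsilon\}\,\frac{K-1}{K-2+\Lambda(f)+\Lambda(f')}\Big].$$
By Lemma A.1(iii), the last fraction exceeds $1-\epsilon$ with probability tending to one. Parts (i) and (ii) of that lemma then give the lower bound $\{(1-\epsilon)^2-o(1)\}A$.

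*Bounded $K$.* Let the $f_i$ be the constants $\pm\sigma/\sqrt T$, with independent uniform signs. These lie in $\mathcal F_\epsilon$ for large $T$. The Bayes risk is $\sigma^2/T$ times the positive minimum mean squared error of a uniform sign in standard normal noise. Since $A\le2\sigma^2\log K/T$, this is at least a constant multiple of $A$ when $K$ is bounded. Together with the previous case, this gives a uniform bound $c_0A$.

*The empirical loss.* Consider any of these priors, and let $\mathcal D^-$ be all the data except $y_{ij}$. Given $(\mathbf f,\mathcal D^-)$, the density of $y_{ij}$ is at least the infimum of the $N(a,\sigma^2)$ densities over $|a|\le\epsilon$. This infimum does not depend on $(\mathbf f,\mathcal D^-)$, and its integral is at least $1-\epsilon/\sigma$. Hence any fitted value satisfies
$$E\{\hat f_{ij}-f_i(x_{ij})\}^2\ge(1-\epsilon/\sigma)\,E\operatorname{Var}\{f_i(x_{ij})\mid\mathcal D^-\}.$$
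The point $x_{ij}$ is independent of $\mathbf f$ and the other observations. The last expectation is therefore the integrated Bayes risk for $f_i$ without observation $(i,j)$, which is at least the Bayes risk with all observations. Letting $\epsilon\to0$ completes the proof for both losses. □

*Proof of Corollary 3.1.* Theorem 3.2 gives $R^*\asymp A+B$, which has the order (3.8) by Lemma 3.2. The same lemma gives $A/B\le C\gamma^{1/(2q+1)}$, with a matching lower bound when $\log K=o(d)$. Together with Lemma 3.2(b), this proves (i) and (ii).

If $n/K\to\infty$, then $B=o(R_0)$. In (iii) we also have $A\asymp R_0$ and $K\to\infty$, so $R^*\sim A$. Sufficiency in (iv) follows from (iii) and Lemma 3.2(c). Conversely, Theorem 3.2(a) gives $R^*\le A+o(R_0)$. As $A\le R_0$, the relation $R^*\sim R_0$ forces $A\sim R_0$, and Lemma 3.2(c) applies again. □

### A.5. Proof of Proposition 3.1

Put $p=\lceil T^{1/(2q+1)}\rceil$. Let $\psi\ne0$ be smooth and supported in $(0,1)$, with $|\psi|\le1$. With independent uniform signs $\omega_l$, define
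$$g(x)=b\,p^{-q}\sum_{l=1}^p\omega_l\,\psi(px-l+1).$$
For a small constant $b>0$, we have $g\in\mathcal F$. Independently, draw $\zeta$ uniformly from the vectors in $\{-1,1\}^n$ with sum zero, and put $f_i=\zeta_ig$. The covariance matrix of $\zeta$ has operator norm $n/(n-1)\le2$.

Let $\Omega$ be the event that no subject has more than $2c_2T/p$ design points in any cell $[(l-1)/p,l/p)$. Chernoff's inequality gives $P(\Omega^c)\le np\exp\{-c_2T/(3p)\}\to0$.

Given the design, the vector $(f_i(x_{ij}))$ is centered, with some covariance matrix $\Gamma$. On $\Omega$, the Cauchy–Schwarz inequality within cells gives, for every unit vector $w$,
$$w^\top\Gamma w\le2\sum_iE_\omega\Big\{\sum_jw_{ij}g(x_{ij})\Big\}^2\le4c_2b^2Tp^{-2q-1}\le\sigma^2,$$
provided that $b$ is small enough.

Let $\mathbf f'$ be an independent copy of $\mathbf f$. On $\Omega$, put $\varepsilon_{ij}=f_i'(x_{ij})+W_{ij}$, where, given the design, $W\sim N(0,\sigma^2I-\Gamma)$ is independent of $(\mathbf f,\mathbf f')$. Off $\Omega$, use independent $N(0,\sigma^2)$ errors. This error law does not depend on $\mathbf f$ and has the required conditional mean and covariance.

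On $\Omega$, exchanging $\mathbf f$ and $\mathbf f'$ leaves the data unchanged. Write $|\cdot|^2$ for either loss. Any estimator then has Bayes risk at least
$$\tfrac12E\big[1_\Omega\big(|\hat{\mathbf f}-\mathbf f|^2+|\hat{\mathbf f}-\mathbf f'|^2\big)\big]\ge\tfrac14E\big[1_\Omega|\mathbf f-\mathbf f'|^2\big]\ge\{c_0-CP(\Omega^c)\}\,p^{-2q}.$$
This has order $T^{-2q/(2q+1)}$. □
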